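# Leader Gradient Descent Can Converge to Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Leader Gradient Descent (LGD), every worker takes a gradient step and is pulled, with coefficient $\lambda$, toward the worker of lowest loss. Its known non-convex guarantee is first-order stationarity. We show that this cannot be improved to the almost sure avoidance of strict saddles that gradient descent enjoys. (i) For every $\lambda>0$ there is an even polynomial on $\mathbb R^3$ with a strict saddle, of singular Hessian, to which three synchronous workers converge from an open set of initializations at all sufficiently small step sizes. (ii) Consider any saddle of a $C^2$ function with simple, nonzero Hessian eigenvalues of both signs. Let $m$ of them be negative, let $-\gamma$ be the smallest, and let $a$ be the smallest positive one. If $\lambda>\frac{m}{m+1}(a+\gamma)$, then for a suitable number of workers and every sufficiently small step size, some fixed periodic asynchronous schedule with bounded lag makes the saddle attract an open set. (iii) For quadratics with $m=1$ and small step sizes, the threshold $(a+\gamma)/2$ is sharp. We also show that synchronous LGD with small steps almost surely avoids the strict saddles of quadratics.

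## 1 Introduction

Many distributed training methods let each worker keep its own parameters and couple the workers by an attractive force. Elastic averaging [2] directs this force toward an average. Teng et al. [1] direct it toward the best worker, called the leader, partly to keep the method from stalling at the center of a symmetric landscape. For objectives that are bounded below and have $M$-Lipschitz gradient, and for step sizes below $2/M$, they show that $\liminf_k\|\nabla f(x_k^i)\|=0$ for every worker that leads infinitely often [1, Theorem 5]. They also offer the intuition that leaders tend to lie in directions of negative curvature, so that the pull leads away from saddles [1, Section 3.3]. We know of no second-order result in later treatments of leader methods [3, 4].

For gradient descent, the step from first to second order is well understood. If $f$ is $C^2$, $\|\nabla^2f\|\le M$ and the step size is below $1/M$, then the initial points that converge to a strict saddle form a null set [5]. Related theorems cover distributed gradient methods [6], prescribed varying step sizes [7], and a line search whose discontinuous choices eventually stabilize [8]. Asynchronous coordinate descent with bounded delays escapes saddles when perturbed [9]. Avoidance can fail if a large step collapses an open set to a point [8, Remark 6].

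One might expect LGD to inherit avoidance. The leader performs plain gradient descent, the best loss never increases, and for small steps each branch of the update is a diffeomorphism. This paper shows that it does not. Leader selection is a feedback from the workers' losses to their motion, and this feedback can stabilize a direction of negative curvature. We give one construction for synchronous LGD and another that applies to generic saddles under asynchrony, with a matching converse for quadratics of index one.

Several of our tools are borrowed. A simplex that collapses self-similarly onto a bad point appears in McKinnon's example for the Nelder–Mead method [10]. The first construction uses the idea of a sliding mode [11]. The second uses time-varying output feedback, as in Brockett's stabilization problem [12], and the Lie saturate technique of Jurdjevic and Kupka [13].

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

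## 2 The Leader Gradient Descent Algorithm

### 2.1 Motivating example

We begin with an informal picture. Write $x=(s,u)\in\mathbb R^2\times\mathbb R$ and let

$$f(s,u)=-\tfrac\gamma2u^2+uP(s)+Q(s),\tag{1}$$

where $P$ and $Q$ are homogeneous polynomials of degrees $5$ and $10$. Place three workers at the corners of a small triangle around the $u$-axis. The pull shrinks the triangle and slides it within its own plane. Negative curvature tries to lift and tilt that plane, which gives three unstable modes.

If the lead changes hands rapidly, the three losses stay nearly equal. A displacement of the plane then forces the triangle to slide to a position where they are equal again. Through the term $uP(s)$, this slide changes the vertical gradient at each corner. We choose $P$ and $Q$ so that the resulting force corrects all three modes.

### 2.2 Updates and schedules

There are $p$ workers $x^1,\dots,x^p\in\mathbb R^d$. In round $k$ the leader is an index $L\in\arg\min_i f(x_k^i)$. Each worker in an active set $\mathcal A_k$ takes the step

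$$x^i_{k+1}=x^i_k-\eta\big(\nabla f(x_k^i)+\lambda(x_k^i-x_k^L)\big),\tag{2}$$

and the other workers stay where they are. Gradients and losses are exact, and the leader is always current.

The sequence $(\mathcal A_k)$ is the *schedule*. It is *synchronous* if every worker is always active. Its *lag* is the largest difference, over all rounds, between the step counts of two workers.

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. It *attracts an open set* if all workers converge to it from a nonempty open subset of $(\mathbb R^d)^p$, however ties are broken. Independent Gaussian initialization then leads to the saddle with positive probability.

## 3 Theoretical Analysis

### 3.1 Synchronous LGD: A Symmetric Polynomial

Our first result concerns the basic algorithm and allows an arbitrarily weak pull.

**Theorem 1.** *For all $\lambda,\gamma>0$ there are a polynomial $f$ of the form (1) and $\eta_0>0$ with the following property. For every neighborhood of $0$ there is a nonempty open set of initializations from which synchronous LGD with three workers and any $0<\eta\le\eta_0$ stays in that neighborhood and satisfies*
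$$\|x_k^i\|\le C(1-\eta\lambda)^k,\qquad i=1,2,3,$$
*for a constant $C$. The origin is a strict saddle with Hessian $\operatorname{diag}(0,0,-\gamma)$.*

Multiplying $f$ by an even smooth cutoff makes it bounded with Lipschitz gradient, so the example satisfies the hypotheses of [1, Theorem 5]. Since $\gamma$ is arbitrary, no lower bound on the limiting curvature in terms of $\lambda$ alone is possible.

The function satisfies $f(-x)=f(x)$, so the workers converge to the center of a symmetric landscape. By [5], gradient descent with small steps almost surely avoids this outcome. So does synchronous elastic averaging, which is gradient descent on a smooth joint objective having a strict saddle at the origin.

### 3.2 Asynchronous LGD: Nondegenerate Saddles

Theorem 1 uses a specially built function. When workers may run at varying speeds, a condition on the Hessian suffices.

**Theorem 2.** *Let $f$ be $C^2$ near a critical point $x^*$ whose Hessian eigenvalues are simple and nonzero. Suppose that $m\ge1$ of them are negative and at least one is positive. Let $-\gamma$ be the smallest eigenvalue and $a$ the smallest positive one. If*
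$$\lambda>\frac m{m+1}(a+\gamma),$$
*then there are $p$, $\Delta$ and $\eta_0>0$ such that for each $0<\eta\le\eta_0$, some periodic schedule for $p$ workers with lag at most $\Delta$ makes $x^*$ attract an open set. The convergence is geometric.*

The schedule is fixed in advance and depends only on $\eta$, $\lambda$ and the Hessian eigenvalues. All workers have the same average speed, and $\Delta$ does not grow as $\eta\to0$. Idle workers are not essential: Remark 1 in the Supplement gives a version in which every worker moves in every communication period.

### 3.3 Quadratic Objectives: Sharpness

For $m=1$ the threshold in Theorem 2 is $(a+\gamma)/2$, and it cannot be lowered for any $a$ and $\gamma$. In this subsection $f(x)=\frac12x^TAx$, $M=\|A\|$ and $\eta(M+\lambda)<1$.

**Theorem 3.** *Let $A$ be nonsingular, with exactly one negative eigenvalue $-\gamma$ and with smallest positive eigenvalue $a$. Let $0\le\lambda<(a+\gamma)/2$. Take any $p$ and any schedule in which each worker is active infinitely often. Unless all workers start in the positive eigenspace of $A$, the nonincreasing sequence $\min_if(x_k^i)$ eventually becomes negative.*

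Without asynchrony, quadratic saddles are avoided for every $\lambda$. Theorem 1 therefore needs its higher-order terms, and Theorem 2 needs its schedule.

**Theorem 4.** *Let $A$ have a negative eigenvalue, and break ties by smallest index. For any $p$ and $\lambda>0$, the initializations from which all workers of synchronous LGD converge to critical points form a null set.*

## 4 Conclusion

The first-order guarantee for LGD cannot be upgraded to almost sure saddle avoidance, even with exact leaders, small steps and synchronous workers. Over asynchronous schedules, $(a+\gamma)/2$ is the exact threshold for quadratics of index one.

Our results concern exact gradients, and the attracted open sets may be small. We leave open the case of equality, the exact threshold for $m\ge2$, and whether synchronous LGD with small steps avoids nondegenerate saddles of non-quadratic functions.

## References

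[1] Y. Teng, W. Gao, F. Chalus, A. Choromanska, D. Goldfarb, A. Weller. Leader stochastic gradient descent for distributed training of deep learning models: Extension. arXiv:1905.10395.

[2] S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.

[3] H. He, J. Wang, A. Choromanska. Adjacent leader decentralized stochastic gradient descent. arXiv:2405.11389.

[4] J. Wang, A. Choromanska. A survey of optimization methods for training DL models: Theoretical perspective on convergence and generalization. arXiv:2501.14458.

[5] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.

[6] A. Daneshmand, G. Scutari, V. Kungurtsev. Second-order guarantees of distributed gradient algorithms. arXiv:1809.08694.

[7] A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

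[8] A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

[9] M. Bornstein, J.-P. Liu, J. Li, F. Huang. Escaping from saddle points using asynchronous coordinate gradient descent. arXiv:2211.09908.

[10] K. I. M. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. SIAM J. Optim. 9, 1998.

[11] V. I. Utkin. *Sliding Modes in Control and Optimization*. Springer, 1992.

[12] R. W. Brockett. A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[13] V. Jurdjevic, I. Kupka. Control systems on semi-simple Lie groups and their homogeneous spaces. Ann. Inst. Fourier 31, 1981.

[14] E. D. Sontag. *Mathematical Control Theory*, 2nd ed. Springer, 1998.

---

# Supplementary Material

## 5 Proofs of Theoretical Results

### 5.1 Definitions and Notation

A subscript or superscript $+$ denotes the value after one round. We write $\mathbf e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. A matrix is *Hurwitz* if all its eigenvalues have negative real part. Other notation is local to each subsection.

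Replacing $(f,\lambda,\eta)$ by $(f/c,\lambda/c,c\eta)$, with $c>0$, leaves the iterates unchanged.

### 5.2 Technical Preliminaries

We use four standard facts.

**(P1)** If $J$ is Hurwitz, there are a norm and $c>0$ such that $\|I+\eta J\|\le1-c\eta$ for all small $\eta>0$.

**(P2)** (Hautus test and pole placement [14].) Let $J:Z\to Z$ and $\Pi:Z\to W$ be linear maps of finite-dimensional real spaces. If no complex eigenvector of $J$ is annihilated by $\Pi$, then $J+X\Pi$ has any prescribed real monic characteristic polynomial of degree $\dim Z$ for a suitable $X:W\to Z$.

**(P3)** (Product formulas.) The flow of a sum of smooth vector fields is a locally uniform limit of alternating compositions of their flows. If $\mathcal P$ is a closed matrix semigroup containing $I$, then $\mathcal C=\{X:e^{tX}\in\mathcal P\text{ for all }t\ge0\}$ is a closed convex cone, and $\mathcal C\cap(-\mathcal C)$ is a Lie algebra. These follow from the Trotter and commutator formulas.

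**(P4)** A homogeneous polynomial $P$ of degree $n\ge5$ on $\mathbb R^2$ can be given any values and gradients at three pairwise nonparallel vectors, subject only to Euler's identity $s\cdot\nabla P(s)=nP(s)$ at those vectors. After dehomogenizing, this is Hermite interpolation at three points.

### 5.3 Proofs from Section 3.1

By rescaling, assume $\lambda=1$. Put $\omega=4+\gamma$, $\rho=(1,-1,0)$ and
$$\sigma_1=\tfrac13(2,-1),\qquad\sigma_2=\tfrac13(-1,2),\qquad\sigma_3=\tfrac13(-1,-1),$$
$$F=\omega I+\tfrac13\mathbf1\mathbf1^T\in\mathbb R^{3\times3},\qquad C=\begin{pmatrix}1&0&0\\0&-1&0\end{pmatrix}.$$

**Lemma 5.** *There are a symmetric positive definite $H\in\mathbb R^{2\times2}$ and a matrix $B\in\mathbb R^{3\times2}$ with rows $B_i$ such that $B_i\cdot\sigma_i=\omega\rho_i$ for each $i$, and $J=F+BH^{-1}C$ is Hurwitz.*

*Proof.* Let $t=-3\omega-4$, let $N$ be large, and set
$$H=\frac{3\omega}N\begin{pmatrix}10&3\\3&1\end{pmatrix},\qquad B=N\begin{pmatrix}-2&7\\0&1\\4t&-13t\end{pmatrix}H.$$
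The vectors $(N/\omega)H\sigma_i$ are $(17,5)$, $(-4,-1)$ and $(-13,-4)$. This gives $B_i\cdot\sigma_i=\omega\rho_i$. Moreover,
$$J=F+NK,\qquad K=\begin{pmatrix}-2&-7&0\\0&-1&0\\4t&13t&0\end{pmatrix}.$$
The eigenvalues of $K$ are $-2,-1,0$. The last has right eigenvector $\mathbf e_3$ and left eigenvector $(2t,-t,1)$, and
$$(2t,-t,1)F\mathbf e_3=\omega+\tfrac{t+1}3=-1.$$
By perturbation of the simple eigenvalues of $K+F/N$, the eigenvalues of $J$ are $-2N+O(1)$, $-N+O(1)$ and $-1+O(1/N)$. ∎

*Proof of Theorem 1.* For $\xi\in\mathbb R^3$, let $\ell_\xi$ be the affine function on $\mathbb R^2$ with $\ell_\xi(\sigma_i)=\xi_i$. Then $\ell_\xi(0)$ is the mean of the $\xi_i$. Put $\xi^*=\rho/4$ and $\ell^*=\ell_{\xi^*}$, so that $\ell^*(s)=(s_1-s_2)/4$.

**Step 1: the polynomial.** Choose $P$ of degree $5$ with
$$P(\sigma_i)=\omega\xi_i^*,\qquad\nabla P(\sigma_i)=\omega\nabla\ell^*+B_i.\tag{3}$$
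Euler's identity reads $B_i\cdot\sigma_i=\omega\rho_i$, so (P4) applies.

Let $\psi=-\frac\gamma2(\ell^*)^2+\ell^*P$. Then $10\psi-s\cdot\nabla\psi=4\ell^*(P-\gamma\ell^*)$, which equals $\rho_i^2$ at $\sigma_i$. Let $H_1,H_2$ be the rows of $H$, and let $H_3=0$. Since the $\sigma_i$ are affinely independent, there are $E^*\in\mathbb R$ and $b\in\mathbb R^2$ with
$$10E^*-\sigma_i\cdot(b+H_i)=\rho_i^2,\qquad i=1,2,3.$$
These are exactly the Euler identities needed to choose $Q$ of degree $10$ with
$$(\psi+Q)(\sigma_i)=E^*,\qquad\nabla(\psi+Q)(\sigma_i)=b+H_i.\tag{4}$$
Define $f$ by (1). Then $f(s,\ell^*(s))=\psi(s)+Q(s)$ and $f(Rs,R^5u)=R^{10}f(s,u)$.

**Step 2: rescaled dynamics.** In round $k$ let $R=R_0(1-\eta)^k$, and write
$$x^i=\big(Rt_i,\;R^5\ell_\xi(t_i)\big),\qquad t_i=\sigma_i+y+\zeta_i,\qquad\textstyle\sum_i\zeta_i=0.$$
For fixed $R$, the variables $(y,\zeta,\xi)$ are local coordinates on $\mathbb R^9$ near $(0,0,\xi^*)$. They describe the position, shape and plane of the triangle. Put $\delta=\eta+\|\zeta\|+R^8$. Implied constants below depend only on $f$.

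Since $\nabla_sf(x^i)=O(R^9)$, the update (2) gives
$$(1-\eta)t_i^+=(1-\eta)t_i+\eta t_L+O(\eta R^8).$$
Hence
$$\zeta_+=\zeta+O(\eta R^8),\qquad y_+=y+\eta\big(\sigma_L+y+O(\delta)\big).\tag{5}$$
Since $\ell_\xi$ is affine, the $u$-update is
$$(1-\eta)^5\ell_{\xi_+}(t_i^+)=\ell_\xi\big((1-\eta)t_i^+\big)+\eta\big(\gamma\ell_\xi(t_i)-P(t_i)\big)+O(\eta R^8).$$
Using $\ell_\xi((1-\eta)t)=(1-\eta)\ell_\xi(t)+\eta\ell_\xi(0)$, we obtain
$$(\ell_{\xi_+}-\ell_\xi)(t_i^+)=\eta\big(\omega\ell_\xi(t_i)+\ell_\xi(0)-P(t_i)+O(\delta)\big).$$
Define $T(y)\in\mathbb R^3$ by $\ell_{T(y)}(\sigma_i+y)=P(\sigma_i+y)$ for $i=1,2,3$. Affine interpolation depends smoothly on its nodes, so
$$\xi_+=\xi+\eta\big(F\xi-T(y)+O(\delta)\big).\tag{6}$$
By (3), $T(0)=\omega\xi^*=F\xi^*$. Differentiating the definition of $T$ gives $DT(0)=B$.

**Step 3: loss gaps as coordinates.** Let
$$E_i=f\big(\sigma_i+y,\ell_\xi(\sigma_i+y)\big),\qquad g=(E_1-E_3,\;E_2-E_3).$$
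At $(\xi,y)=(\xi^*,0)$, equation (4) gives $g=0$ and $\partial g/\partial y=H$. Also $\partial_uf(\sigma_i,\xi_i^*)=\rho_i$, so $\partial g/\partial\xi=C$ there. With $z=\xi-\xi^*$, we may thus use $(z,g)$ in place of $(\xi,y)$, and
$$y=H^{-1}(g-Cz)+O(\|g\|^2+\|z\|^2).$$
Equations (5) and (6) become
$$z_+=z+\eta\big(Jz+O(\|g\|+\|z\|^2+\delta)\big),\qquad g_+=g+\eta\big(H\sigma_L+O(\|g\|+\|z\|+\delta)\big).\tag{7}$$
We have $g\cdot\sigma_i=E_i-\frac13\sum_jE_j$ and $f(x^i)=R^{10}(E_i+O(\delta))$. Therefore every possible leader satisfies
$$g\cdot\sigma_L\le-\tfrac13\|g\|_\infty+O(\delta).\tag{8}$$

**Step 4: an invariant region.** Measure $z$ in the norm from (P1), and $g$ by $\|g\|^2=g^TH^{-1}g$. Suppose that
$$\|z\|\le r,\qquad\|g\|\le r^2,\qquad\delta\le r^3.$$
By (7) and (8), for a constant $c>0$,
$$\|z_+\|\le(1-c\eta)r+O(\eta r^2),\qquad\|g_+\|^2\le\|g\|^2-c\eta\|g\|+O(\eta r^3).$$
Fix $r$ small. Then $\|z_+\|\le r$. If $\|g\|\ge r^2/2$, then $\|g_+\|\le\|g\|$. Otherwise $\|g_+\|\le r^2/2+O(\eta)\le r^2$.

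Since $\sum_k\eta(1-\eta)^{8k}\le1$, equation (5) gives $\|\zeta_k\|\le\|\zeta_0\|+O(R_0^8)$ for as long as these bounds hold. Take $\eta_0=r^3/2$, and take $R_0$ and $\|\zeta_0\|$ small enough. By induction all three bounds hold forever.

Strict inequalities on $z_0,g_0,\zeta_0$ define a nonempty open set that does not depend on $\eta$. On this set $\|x_k^i\|=O(R_0(1-\eta)^k)$, and $R_0$ may be arbitrarily small. ∎

### 5.4 Proofs from Section 3.2

We first show that schedules can reproduce the flows of a family of vector fields. We then give these fields a common equilibrium and compose their flows so that it attracts.

Normalize $x^*=0$, $f(0)=0$ and $a=1$. Write $x=(s,u)\in\mathbb R\times\mathbb R^{d-1}$, with diagonal Hessian $\operatorname{diag}(1,A')$. The first $m$ entries of $A'$ are $-\gamma_1,\dots,-\gamma_m$, and the others exceed $1$. Put
$$q(v)=\tfrac12v^TA'v,\qquad\mu_0=1,\qquad\mu_r=1-\frac{1+\gamma_r}\lambda\quad(1\le r\le m).$$
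The hypotheses imply that
$$\mu_1,\dots,\mu_m\text{ are distinct points of }(-1,1),\qquad\sum_{r=0}^m\mu_r>0.\tag{9}$$

#### 5.4.1 Averaging

A *loop* is a continuous piecewise linear map $c:\mathbb R\to\mathbb R^p$ with positive slopes and $c(t+p)=c(t)+S\mathbf1$, where $S=1+1/p$. It describes the workers' step counts. We require that $\max_jc_j(t)$ be attained by a single index, except at finitely many *handovers* per period. Near a handover, $c$ must be linear, and exactly two coordinates must tie for the maximum, with different slopes.

For $w\in\mathbb R^p$ near the constant vectors, let $L(t,w)$ minimize $w_j-c_j(t)$, and define
$$\theta_{ij}(w)=\frac1S\int_0^p1\{L(t,w)=j\}\,dc_i,\qquad\Gamma_i(w)=\frac1S\int_0^p\Big(w_i-c_i-\min_j(w_j-c_j)\Big)dc_i.$$
A handover from $j$ to $i$ is delayed by $(w_i-w_j)/(\dot c_i-\dot c_j)$. For each worker $l$, it therefore transfers the amount
$$\frac{\dot c_l}{S(\dot c_i-\dot c_j)}\,(w_i-w_j)\tag{10}$$
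from $\theta_{li}$ to $\theta_{lj}$. Thus $\theta$ is affine near the constant vectors, and $D\Gamma=I-\theta$.

A *state* is a pair $(y,v)\in\mathbb R^p\times(\mathbb R^{d-1})^p$. Set $w_i=y_i+q(v_i)$. On the states where $w$ is near the constants, define the smooth vector field $V_c$ by
$$\begin{aligned}\dot y_i&=-\lambda\Gamma_i(w)-\lambda\sum_j\theta_{ij}(w)\big(q(v_j)-q(v_i)\big),\\ \dot v_i&=(I-A')v_i+\lambda\sum_j\theta_{ij}(w)(v_j-v_i).\end{aligned}\tag{11}$$

To relate states to LGD, write $\eta=h\varepsilon^2$. If worker $i$ has taken $n_i$ steps, represent it as
$$x^i=R(1-\eta)^{n_i}\big(1+\varepsilon^2y_i,\;\varepsilon v_i\big).\tag{12}$$

**Lemma 6.** *Let $\Psi$ be a finite composition of forward flows of fields $V_c$, of total time $T>0$, defined on a compact set $K$. Let $\delta>0$. There are $h,\Delta,\eta_0$ such that for each $\eta\le\eta_0$, some finite schedule with lag at most $\Delta$ has the following properties. Every worker takes the same number $n\ge T/(2\eta)$ of steps. For all sufficiently small $R$, each initial state in $K$ stays in a fixed bounded set and ends within $\delta$ of its image under $\Psi$.*

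*Proof.* Here $o(1)$ denotes a quantity that tends to zero, uniformly on compact sets of states, as
$$h\to0,\qquad\varepsilon\to0,\qquad\varepsilon^{-2}\sup_{\|x\|\le2R}\|\nabla^2f(x)-\nabla^2f(0)\|\to0.$$

To run a loop $c$, advance $t$ in each round by $h$ divided by the largest slope of $c$. Keep $n_i$ equal to $\lfloor c_i(t)/h\rfloor$ plus a common integer. Each counter then grows by at most one per round. For a flow of duration $T'$, run $\lfloor T'/(S\varepsilon^2)\rfloor$ periods. Use $O(1/h)$ extra rounds to set the counter differences before each loop and to equalize the counters at the end. The lag is $O(1/h)$, and $\eta n=T+o(1)$.

Since $(1-\eta)^{n_j-n_i}=1+\varepsilon^2(h(n_i-n_j)+o(1))$, Taylor expansion gives
$$f(x^i)=R^2(1-\eta)^{2n_1}\Big(\tfrac12+\varepsilon^2\big(w_i-h(n_i-n_1)+o(1)\big)\Big).$$
While a loop is running, the leader thus minimizes $w_i-c_i(t)$ up to $o(1)$. An idle worker keeps its state. For an active worker, substituting (12) into (2) gives
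$$\begin{aligned}y_i^+-y_i&=\eta\lambda\big(y_L-y_i+h(n_i-n_L)+o(1)\big),\\ v_i^+-v_i&=\eta\big((I-A')v_i+\lambda(v_L-v_i)+o(1)\big).\end{aligned}\tag{13}$$

A period has $O(1/h)$ rounds, so the state changes by $O(\varepsilon^2)$ during it. Handovers are transversal. With $w$ frozen at the start of the period, the leader therefore equals $L(t,w)$ outside intervals of total length $o(1)$. Also
$$y_L-y_i+c_i-c_L=(w_L-c_L)-(w_i-c_i)-\big(q(v_L)-q(v_i)\big).$$
Summing (13) over the period gives Riemann–Stieltjes sums against $dc_i$. The total increment is $S\varepsilon^2(V_c(y,v)+o(1))$.

The periods thus form an Euler scheme for (11) with vanishing error, and the extra rounds contribute $O(\varepsilon^2)$. Gronwall's inequality shows that the state stays within $o(1)$ of the composed flow. Now fix $h$ small, then $\eta_0$, and for each $\eta$ take $R$ small. ∎

**Remark 1.** One may instead advance $t$ by $h$ divided by the *smallest* slope, and refresh the leader once per advance. Every worker then takes at least one and at most a bounded number of steps per communication period. Counter differences can be reset using one or two steps per period. Staleness adds only $o(1)$ inside the parentheses in (13). Lemma 6 and Theorem 2 therefore hold in this model as well.

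#### 5.4.2 A common equilibrium

Let $p$ be a large prime, and index the workers by $\mathbb Z_p$. For $k\ne0$, define a loop by
$$c^{(k)}_{kj}(t)=\frac t{p^2}+\frac jp+\min\{1,\max\{t-j,0\}\},\qquad0\le j<p,\quad0\le t\le p.$$
The workers move ahead in the order $0,k,2k,\dots$, and worker $i$ takes the lead from $i-k$. By cyclic symmetry $\Gamma_i^{(k)}(0)$ does not depend on $i$. Direct integration gives
$$S\,\theta^{(k)}_{ij}(0)=\frac1{p^2}+\frac1p1\{j=i\}+\Big(1-\frac1p\Big)1\{j=i-k\}.$$

For positive weights $\alpha_k=\alpha_{-k}$ with sum $1$, put $V=\sum_k\alpha_kV_{c^{(k)}}$ and $\Theta=\sum_k\alpha_k\theta^{(k)}(0)$. The matrix $\Theta$ is symmetric, circulant and stochastic, with trace $1$.

A *wave of frequency $\nu$*, for an integer $0\le\nu<p/2$, is a vector $(\rho\cos(2\pi\nu i/p+\varphi))_i$. These are eigenvectors of $\Theta$, with eigenvalues $\mu(0)=1$ and
$$\mu(\nu)=\sum_k\alpha_k\,\frac{1+(p-1)\cos(2\pi\nu k/p)}{p+1}\qquad(\nu\ne0).\tag{14}$$

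**Lemma 7.** *There is an even integer $b\ge4$ such that, with $\nu_0=0$ and $\nu_r=b^r$ for $1\le r\le m$, every large prime $p$ admits weights with the following properties.*

1. *$\mu(\nu_r)=\mu_r$ for $0\le r\le m$.*
2. *If $\mu(\nu)-\mu_r=\mu(\nu')-\mu_{r'}$ and $(\nu,r)\ne(\nu',r')$, then $\nu,\nu'\in\{\nu_0,\dots,\nu_m\}$.*

*Proof.* For $\epsilon\in\{0,1\}^m$ let $t=\sum_r\epsilon_r/(2b^r)$. Modulo $1$, the number $b^rt$ is within $1/b$ of $\epsilon_r/2$. So the curve $t\mapsto(\cos2\pi\nu_rt)_{r=1}^m$ passes within $O(1/b)$ of every vertex of $[-1,1]^m$.

Take $b$ large and then $p$ large. Evaluating the fraction in (14) at $\nu_1,\dots,\nu_m$ gives a point of $\mathbb R^m$ for each $k\ne0$. By (9), $(\mu_1,\dots,\mu_m)$ is interior to the convex hull of these points. It is therefore a combination of them with positive weights, which we may symmetrize. This proves the first property.

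By Fourier inversion, (14) is an affine bijection from the real symmetric weights of sum $1$ onto the hyperplane $\sum_{0<\nu<p/2}\mu(\nu)=0$. We may thus perturb the remaining eigenvalues freely, subject to keeping their sum. There are at least three of them, and the $\mu_r$ are distinct, so none of the finitely many forbidden equations holds identically. A small generic perturbation avoids them all. ∎

Fix such a prime with $p>4\nu_m+1$ and $p\sum_{r=0}^m\mu_r>m+1$. For $r\le m$, let the $r$th coordinate of $v_i^*$ be
$$\rho_r\cos(2\pi\nu_ri/p+\varphi_r),\qquad\rho_r\ne0,$$
and let its other coordinates be zero. Put $D_{ij}=-q(v_i^*-v_j^*)$. We choose the amplitudes and phases so that
$$D_{li}\ne D_{lj}\qquad\text{whenever }l,i,j\text{ are distinct}.\tag{15}$$
A generic choice works. Indeed, $D_{li}-D_{lj}$ is analytic in these parameters. If only the first coordinate is present, it is a nonzero multiple of $(v_i^*-v_j^*)(v_i^*+v_j^*-2v_l^*)$. Neither factor vanishes identically in $\varphi_1$, because three distinct points of a circle are not collinear. Condition (15) survives a common rescaling, so $\|\rho\|$ can be arbitrarily small.

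From now on, regard $y$ and $w$ as elements of $W=\mathbb R^p/\mathbb R\mathbf1$. The fields (11) descend to this quotient. Let $z^*$ be the state with $v=v^*$ and $w=0$. Lemma 7 gives $\dot v=0$ for $V$ at $z^*$.

We now modify the loops. Add to $c_l$ a small periodic piecewise linear function $\chi$ that vanishes at handovers and is supported where $c_l$ is below the maximum. Keep the slopes positive and the maximum unchanged. This preserves $\theta(0)$, and it preserves $\Gamma_i(0)$ for $i\ne l$. By integration by parts, $\Gamma_l(0)$ changes by
$$-\frac1S\int_0^p\chi\,d\big(\max_jc_j\big).$$
We use this in two ways.

*Making $z^*$ an equilibrium.* Small bumps away from the handovers change the numbers $\Gamma_l(0)$ independently, by arbitrary small amounts. The $q$-terms in (11) are $O(\|\rho\|^2)$. For small $\rho$ we can therefore make $\dot y$ a constant vector at $z^*$. After this modification $V(z^*)=0$ in the quotient.

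*Raising one gain.* Take distinct $l,i,j$. The loop $c^{(i-j)}$ has a handover from $j$ to $i$. Let $\chi$ have any prescribed positive slope on a very short interval around this handover, and let it return to zero gently on both sides. Its size and support shrink with that interval. Cancel the small change in $\Gamma_l(0)$ by another bump. This increases the coefficient in (10) for worker $l$ by any desired amount, leaves the other coefficients unchanged, and keeps $z^*$ an equilibrium.

#### 5.4.3 Stabilizing the equilibrium

In the linearization at $z^*$, the coordinates of $v$ beyond the $m$th decouple. Their blocks are $(1-A'_{rr})I+\lambda(\Theta-I)$. These are negative definite and unaffected by the gains. We omit them and work on $Z=W\oplus U$, where $U=(\mathbb R^m)^p$, in the coordinates $(w,v)$. Let $\Pi$ be the projection onto $W$.

Let $b_{l;ij}\in Z$ be supported on worker $l$, with $w$-entry $D_{lj}-D_{li}$ and $v$-entry $v_j^*-v_i^*$. Put
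$$N_{l;ij}=b_{l;ij}(\mathbf e_i-\mathbf e_j)^T\Pi.$$
The transfer (10) contributes a positive multiple of $N_{l;ij}$ to the Jacobian. For the $v$-entry this is immediate from (11). For the $w$-entry it follows from
$$-q(v_j^*)+q(v_i^*)+\nabla q(v_l^*)\cdot(v_j^*-v_i^*)=D_{lj}-D_{li}.$$

Let $J_0$ be the Jacobian of $V$. By raising a gain, we obtain a field vanishing at $z^*$ with Jacobian $J_0+gN_{l;ij}$, for any $g\ge0$ and any distinct $l,i,j$.

**Lemma 8.** *For small $\rho$ there is $X:W\to Z$ such that $\operatorname{tr}(X\Pi)=0$ and $J_0+X\Pi$ is Hurwitz.*

*Proof.* Write $J_0=J_1+J_2$, where $J_2$ collects the transfers (10). Then $J_2$ vanishes on $\ker\Pi$ and has trace $O(\|\rho\|^2)$.

Since $D\Gamma=I-\theta$, the matrix $J_1$ is block diagonal in the coordinates $(y,v)$. Its blocks are $\lambda(\Theta-\mu_rI)$ for $0\le r\le m$, where block $0$ acts on $y\in W$. Passing to $W$ removes only a zero eigenvalue. Hence
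$$\operatorname{tr}J_0=\lambda\Big(m+1-p\sum_{r=0}^m\mu_r\Big)+O(\|\rho\|^2)<0.$$

Suppose that an eigenvector of $J_0$ lies in $\ker\Pi$. It is then an eigenvector of $J_1$, and we may take it real. Its block $r$ is a sum of waves whose frequencies $\nu$ give one common value of $\mu(\nu)-\mu_r$. Its $w$-component is
$$\delta w_i=\delta y_i-\sum_{r=1}^m\gamma_rv^*_{i,r}\,\delta v_{i,r},$$
which by assumption is constant in $i$. Each pair $(\nu,r)$ contributes the product of a wave of frequency $\nu$ with a nonzero wave of frequency $\nu_r$.

By Lemma 7, either only one pair occurs, or all pairs have the form $(\nu_{r'},r)$. In the second case, $(\nu_{r'},r)$ and $(\nu_r,r')$ cannot both occur for $r\ne r'$, because $\mu_r\ne\mu_{r'}$. Each nonzero frequency among $\nu_r+\nu_{r'}$ and $|\nu_r-\nu_{r'}|$ is below $p/2$ and determines $\{r,r'\}$, since $b\ge4$. In both cases, each product must therefore be constant on its own.

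A product of nonzero waves of frequencies $\nu,\nu'$ has a nonzero Fourier coefficient at $\nu+\nu'$. It is constant only if $\nu=\nu'=0$. This leaves only a constant $\delta y$, which is zero in $W$, a contradiction.

By (P2), we can place all eigenvalues of $J_0+X\Pi$ at $\operatorname{tr}J_0/\dim Z<0$. This choice forces $\operatorname{tr}(X\Pi)=0$. ∎

The gains available to a schedule are nonnegative. The next lemma shows that varying them in time removes this restriction.

**Lemma 9.** *Some finite product of matrices $\exp(t(J_0+gN_{l;ij}))$, with $t,g\ge0$ and $l,i,j$ distinct, has norm less than $1$.*

*Proof.* Let $\mathcal P$ be the closure of the set of these products. Let $\mathcal C$ be the cone from (P3), and let $\mathfrak g=\mathcal C\cap(-\mathcal C)$. The cone contains $J_0$. It also contains each $N_{l;ij}$, as the limit of $(J_0+gN_{l;ij})/g$. We show that $\mathfrak g$ contains every traceless map $X\Pi$.

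*Step 1: each $N_{l;ij}$ lies in $\mathfrak g$.* Put $N_1=N_{l;ij}$, $N_2=N_{i;jl}$ and $N_3=N_{j;li}$. Let $\beta_1,\beta_2,\beta_3$ be the $w$-entries of the corresponding vectors $b$. They are nonzero by (15). Multiplying the rank-one matrices gives $N_r^2=0$ and $N_rN_sN_r=-\beta_r\beta_sN_r$ for $r\ne s$. Hence
$$(N_r+tN_s)^3=-t\beta_r\beta_s\,(N_r+tN_s).$$
If $t\beta_r\beta_s>0$, this matrix generates a periodic flow. A member of $\mathcal C$ with a periodic flow belongs to $\mathfrak g$.

Two of the $\beta_r$ have the same sign, say $\beta_1$ and $\beta_2$. Then $N_1+tN_2\in\mathfrak g$ for all $t>0$, so $N_1,N_2\in\mathfrak g$. Now $N_3+tN_1\in\mathcal C$ for every real $t$. Choosing $t\beta_1\beta_3>0$ gives $N_3\in\mathfrak g$.

*Step 2: for fixed $l$, the vectors $b_{l;ij}$ span the space $Z_l\cong\mathbb R^{m+1}$ of vectors supported on worker $l$.* Otherwise, some nontrivial combination of $q(v_j^*)$, the first $m$ coordinates of $v_j^*$, and $1$ vanishes for all $j\ne l$. As a function of $j$, it has frequencies at most $2\nu_m<(p-1)/2$. A nonzero function supported at one point has all frequencies, so the combination vanishes identically. Only $q(v_j^*)$ contains the frequency $2\nu_m$, and the other functions have distinct frequencies. All coefficients are thus zero, a contradiction.

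*Step 3: commutators.* For distinct $i',j'\notin\{l,i\}$,
$$[N_{l;ij},N_{i;i'j'}]=(D_{ij'}-D_{ii'})\,b_{l;ij}(\mathbf e_{i'}-\mathbf e_{j'})^T\Pi.$$
We may also exchange $i$ and $j$. By (15) and Step 2, it follows that $bc^T\Pi\in\mathfrak g$ whenever $b\in Z_l$, $\sum_ic_i=0$ and $c_l=0$.

Taking $b=(\mathbf e_l,0)$ and summing over $l$ gives all $p\times p$ matrices with zero diagonal and zero row sums, acting on $W$. This action is faithful and traceless. The space has dimension $p(p-2)=(p-1)^2-1$, so it is all of $\mathfrak{sl}(W)$.

Next take $b\in Z_l\cap U$, an admissible $c\ne0$, and $K\in\mathfrak{sl}(W)$. Then $[bc^T\Pi,K\Pi]=bc^TK\Pi$, and $c^TK$ ranges over all functionals on $W$. Thus $\mathfrak g$ also contains all maps from $W$ to $U$, and hence every traceless $X\Pi$.

By Lemma 8, $\mathcal C$ contains a Hurwitz matrix. Its exponential at a large time lies in $\mathcal P$ and has norm below $1/2$. A sufficiently close finite product has norm below $1$. ∎

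*Proof of Theorem 2.* Compose the flows of the fields whose Jacobians appear in Lemma 9. The composition fixes $z^*$. Its derivative there has spectral radius below $1$, including on the omitted blocks. In an adapted norm, it maps a small closed ball $K$ around $z^*$ into the interior of $K$. Take $K$ small enough that all trajectories remain in the domains of the finitely many loop fields involved.

Each field is a convex combination of loop fields. By (P3), a finite composition $\Psi$ of flows of individual loop fields also maps $K$ into its interior. Represent the states of $K$ with $\sum_iy_i=0$, and apply Lemma 6 with a small $\delta$.

At the end of the resulting schedule, all counters equal $n$. The state lies in $K$, at a distance from its boundary that is bounded below, and the mean $\bar y$ of $y$ is bounded. Reset the counters and replace $R$ by
$$R'=R(1-\eta)^n(1+\varepsilon^2\bar y).$$
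In (12), this restores $\sum_iy_i=0$ and changes the state in the quotient by $O(\varepsilon^2)$. For small $\eta$, the new state lies in $K$ and $R'\le e^{-T/4}R$. We can therefore repeat the same schedule forever, and all workers converge geometrically to $0$.

Finally, $(R,y,v)$ with $R>0$ and $\sum_iy_i=0$ are coordinates on an open subset of $(\mathbb R^d)^p$. Small $R$ and $(y,v)$ in the interior of $K$ give the required open set. ∎

### 5.5 Proofs from Section 3.3

Write $\alpha=\eta\lambda$.

*Proof of Theorem 3.* The leader either stays put or takes a gradient step with $\eta<1/M$. So $\min_if(x_k^i)$ is nonincreasing. Suppose that it is never negative.

Rescale the eigencoordinates so that $f=\|s\|^2-u^2$. The update is diagonal, so its coefficients are unchanged. An active worker satisfies
$$\|s_+\|\le(1-\eta a-\alpha)\|s\|+\alpha\|s^L\|,\qquad|u_+|\ge(1+\eta\gamma-\alpha)|u|-\alpha|u^L|.$$
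In particular, $\max_i\|s^i\|$ is nonincreasing.

Define a worker's *slope* as $|u|/\|s\|\in[0,1]$, with slope $0$ at the origin. Let $t^*$ be the supremum of the slopes over all workers and rounds. The initial condition gives $t^*>0$. Since $2\lambda<a+\gamma$, there is $\epsilon\in(0,1)$ with
$$(1+\eta\gamma-\alpha)(1-\epsilon)-\alpha(1+\epsilon)>1-\eta a+\alpha\epsilon.$$
Call a worker *steep* if its slope is at least $(1-\epsilon)t^*$.

Suppose that a steep worker is active and $\|s^L\|\le(1+\epsilon)\|s\|$. Since $|u^L|\le t^*\|s^L\|$, the preceding inequalities give $|u_+|>t^*\|s_+\|$, which is impossible. So whenever a steep worker is active, $\|s^L\|>(1+\epsilon)\|s\|$. Since also $0\le f(x^L)\le f(x)$, the leader's slope is at least that of the worker. The leader is thus steep too.

That leader keeps its position until it is next active, and then the same argument applies to it. Starting from any steep worker, we obtain positions with $\|s\|\to\infty$. This contradicts the bound on $\max_i\|s^i\|$. ∎

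*Proof of Theorem 4.* Let $-\gamma$ be the smallest eigenvalue of $A$, with eigenspace $E$. Fix $\epsilon>0$ with $\eta\epsilon^2\le\gamma-\epsilon$.

In each round, differences between workers are multiplied by $(1-\alpha)I-\eta A$, whoever leads. This matrix is positive definite with top eigenspace $E$. For almost every initialization, every difference $\delta$ therefore satisfies
$$\|(A+\gamma I)\delta\|\le\epsilon\|\delta\|\tag{16}$$
in all sufficiently late rounds.

Let $G$ be the Borel set of configurations for which (16) holds in every round. It is invariant under common translations of the workers. Each round applies one of $p$ invertible linear maps, so preimages of null sets are null. It thus suffices to prove the claim for initializations in $G$.

Take two configurations in $G$ that differ by a common translation $h_0\in E\setminus\{0\}$. In every round they differ by a common translation $h$. If their leaders are $L$ and $L'$, then
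$$h_+=(I-\eta A)h+\alpha\delta,\qquad\delta=x^{L'}-x^L.$$
Adding $f(x^L)\le f(x^{L'})$ and $f(x^{L'}+h)\le f(x^L+h)$ gives $\delta^TAh\le0$. With (16), this yields
$$\delta^T(I-\eta A)Ah\le\eta\epsilon\|\delta\|\|Ah\|,\qquad f(\delta)\le-\tfrac12(\gamma-\epsilon)\|\delta\|^2.$$
Consequently,
$$f(h_+)\le f(h)-\tfrac\eta2\|Ah\|^2+\alpha\eta\epsilon\|\delta\|\|Ah\|-\tfrac{\alpha^2}2(\gamma-\epsilon)\|\delta\|^2\le f(h).$$
So $f(h_k)\le f(h_0)<0$ for all $k$.

If both trajectories converged to critical points, then $h_k$ would converge to a point of $\ker A$, and $f(h_k)$ would tend to $0$. Hence each line of common translations in a fixed direction of $E$ contains at most one initialization in $G$ that converges to critical points. These initializations form a Borel set, which is null by Fubini's theorem. ∎
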